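# Deriving Kernels from Gated Neural Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent modules derived from string and graph kernels work best when their constant decay is replaced by a learned gate. The kernel then changes with the weights. We ask when a gated network still lies in one fixed kernel space, with a norm independent of the length and dimension of its input. We show that the answer is found by running the network with complex weights.

For any architecture that reads its tokens through a fixed number of reference vectors, the least norm over all kernels equals the largest complex output, up to a polynomial factor in the input size and an arbitrarily small change in the weight radius. The polynomial factor is necessary in general. For analytic recurrent networks with a stable rest state, we obtain an exact threshold with no dependence on length. For a string kernel unit with an unbiased sigmoid gate on its input, the threshold is a gate norm of about 1.943.

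## 1. Introduction

Kernels give a precise description of the functions that a neural architecture computes. Lei, Jin, Barzilay and Jaakkola (2017) used this description to design architectures. Each state of their string kernel network compares the input with a learned reference sequence. The kernel is fixed before training, and bounded references give functions of bounded norm, however long the input is.

Their best results on all three of their tasks use a further ingredient: a sigmoid gate in place of the decay factor. They interpret the gated network through a kernel whose decay weights are computed by the network itself. This is a weaker statement, since every function $f$ lies in the space of the kernel $f(x)f(y)$. Does a gated network still have a kernel that can be chosen before its weights?

Existing tools give sufficient conditions. They typically expand each nonlinearity in a power series and add up the absolute values of the coefficients (Zhang et al., 2016; Agarwala et al., 2021). This ignores cancellation, and in a recurrent network the loss compounds at every step. When such a bound diverges, a better kernel may still exist.

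We compare all kernels at once. Write a network as $F(WX)$, where the columns of $X$ are the tokens and the rows of $W$ are the reference vectors. We prove a precise form of the relation
$$
\text{least kernel norm for real }\|W\|\le B\quad\approx\quad\sup_{\text{complex }\|W\|\le B,\ \text{real }X}|F(WX)|. \tag{1}
$$
A sigmoid gate stays below one on the real line, but not in the complex plane. The kernel is lost when the complex gate stops being a decay.

Our results are as follows.

- For gated string and random walk units, we give explicit kernels, the exact threshold, and the exact exponential growth rate of the norm beyond it.
- For deep analytic recurrent networks with a stable rest state, including those with state-dependent gates, the largest weight radius admitting a length-independent kernel norm equals the radius of complex stability.
- For arbitrary architectures, (1) holds up to a polynomial factor in the number of tokens, and such a factor cannot be avoided.

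We treat sequences first, then graphs and general architectures. All proofs are in the supplementary material.

## 2. From Gated Sequence NNs to Kernels

**Notations.** A token is a vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. A *token matrix* $X\in\mathbb R^{d\times L}$ has tokens as its columns. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The sigmoid is $\sigma(z)=1/(1+e^{-z})$.

**Kernel Cost.** Let $f(w,x)$ be the output of a network with weights $w$ on input $x$. Its *cost* is the factorization norm
$$
\gamma(f)=\inf\Big\{\sup_w\|\psi(w)\|\,\sup_x\|\phi(x)\|\ :\ f(w,x)=\langle\psi(w),\phi(x)\rangle\Big\},
$$
where $\phi$ and $\psi$ map into any Hilbert space. Equivalently, take any kernel with $\mathcal K(x,x)\le1$, and the smallest ball around zero in its reproducing kernel Hilbert space (RKHS) that contains every $f(w,\cdot)$. The cost is the infimum of these radii.

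We write $\kappa$ for the supremum of the cost over the token dimension $d$. Three standard facts will be used:

- Cost does not increase when weights or inputs are restricted.
- It is countably subadditive, by taking direct sums of feature maps.
- The cost of a $p\times p$ matrix is at least its trace norm divided by $p$.

For real $f$, real and complex Hilbert spaces give the same cost.

### 2.1. Single Layer as an Operator-Valued Decay

Consider one coordinate of the gated string kernel network of order $n$, with a gate that reads the current token:
$$
\begin{aligned}
\lambda_t&=\sigma(b+\langle u,x_t\rangle),\\
c_j[t]&=\lambda_t\,c_j[t-1]+c_{j-1}[t-1]\,\langle w_j,x_t\rangle,\qquad 1\le j\le n.
\end{aligned}\tag{2}
$$
Here $c_0\equiv1$ and $c_j[0]=0$ for $j\ge1$. The output is the final value of $c_n$. We fix the bias $b$ and let the weights range over $\|u\|\le B$ and $\|w_j\|\le1$. Let $\kappa_L(B)$ be the cost on sequences of length at most $L$, and $\kappa_\infty(B)$ the cost on all sequences.

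With a constant decay $\lambda<1$, the string kernel gives cost at most $(1-\lambda)^{-n}$. For a gate, the role of $\lambda$ is played by the *complex decay*
$$
\Lambda(B)=\sup_{z\in\mathbb C,\ |z|\le B}|\sigma(b+z)|.
$$
It is finite for $B<\sqrt{b^2+\pi^2}$, the distance to the nearest pole.

**Theorem 1.** *For $L>n$ and $0<B<R<\sqrt{b^2+\pi^2}$,*
$$
\frac12\binom{L-1}{n-1}\Lambda(B)^{L-n}\ \le\ \kappa_L(B)\ \le\ \frac1{\sqrt{1-B^2/R^2}}\sum_{\ell=n}^{L}\binom{\ell-1}{n-1}\Lambda(R)^{\ell-n}.
$$
*Moreover, $\kappa_\infty(B)$ is finite if and only if $B<B_*(b)$, where*
$$
B_*(b)^2=\min_{\pi/2<y\le\pi}\Big[y^2+\big(b+\log(-2\cos y)\big)^2\Big].
$$

The threshold does not depend on $n$. Numerically, $B_*(0)\approx1.943$. It exceeds $\pi/2$ for every bias and tends to $\pi/2$ in the long-memory limit $b\to\infty$. Above the threshold, the choice $R=B(1+1/L)$ makes the two bounds agree within a factor $O(\sqrt L)$.

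The kernel behind the upper bound is close to the original string kernel. Let $T_x\xi=x\otimes\xi$ act on $\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$. The feature map is
$$
\phi_0\equiv1,\qquad \phi_j[t]=\big(\sigma(b+RT_{x_t})\otimes I\big)\,\phi_j[t-1]+\phi_{j-1}[t-1]\otimes x_t, \tag{3}
$$
with $\phi_j[0]=0$ for $j\ge1$. This is the string kernel recursion with an operator in place of the scalar decay. It involves neither $u$ nor the $w_j$.

**Finite Dimension and Approximation.** The transition needs neither very high dimension nor exact representation.

**Proposition 1.** *Fix $n$, $b$ and $B_*(b)<B<\sqrt{b^2+\pi^2}$.*

*(i) For large $L$, the cost on sequences of length at most $L$ is at least $\Lambda(B)^{L/2}$ already in a dimension $d=O(L)$.*

*(ii) The least dimension-independent cost of approximating (2) within $\varepsilon$ on all sequences is $\varepsilon^{-\Theta(1)}$ as $\varepsilon\to0$.*

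### 2.2. Deep Networks and Complex Stability

Construction (3) uses the fact that the state enters linearly. This fails when layers are stacked or when the gate reads the previous state. We therefore replace the complex decay by a quantity defined for every network.

**Complex Gain.** For $m$ reference vectors and $L$ tokens, let
$$
\Omega_B=\{WX:\ d\ge1,\ W\in\mathbb C^{m\times d},\ \|W\|<B,\ X\in\mathbb R^{d\times L}\text{ a token matrix}\}.
$$
This is an open subset of $\mathbb C^{m\times L}$ (Appendix F). The *complex gain* $M(F,B)$ of a function $F:\mathbb R^{m\times L}\to\mathbb R$ is the supremum modulus of the holomorphic function on $\Omega_B$ that agrees with $F$ at the real points. It is infinite if no such function exists. As long as no unit meets a singularity, it is the largest output of the network run with complex weights on real tokens.

**Recurrent Networks.** Consider a network with finite-dimensional state,
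$$
s_0=0,\qquad s_t=\Phi(\theta,s_{t-1},Wx_t),\qquad F_{L,\theta}(WX)=o(\theta,s_L), \tag{4}
$$
where $\Phi$ and $o$ are real analytic. The vector $\theta$ holds the biases, recurrent weights and higher layers, and ranges over a compact box $\Theta$.

We say that the network *settles* if, for each $\theta\in\Theta$, the trajectory with zero input converges to a fixed point at which $\partial_s\Phi$ has spectral radius below one. Deep gated string kernel networks with tanh or identity activation settle for all parameter values (Appendix A).

**Theorem 2.** *Suppose that (4) settles, and define its radius of complex stability*
$$
B_*=\sup\Big\{B:\ \sup_{L\ge1,\ \theta\in\Theta}M(F_{L,\theta},B)<\infty\Big\}.
$$
*Let $\kappa_\infty(B)$ be the cost over all lengths, all dimensions, all $\theta\in\Theta$ and all real $\|W\|\le B$. Then $B_*>0$, and*

*(i) $\kappa_\infty(B)<\infty$ for $B<B_*$;*

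*(ii) $\kappa_\infty(B)=\infty$ for $B>B_*$.*

Thus a question about all kernels in all dimensions reduces to the boundedness of a finite-dimensional complex recurrence. For example, the cell $s_t=\tanh(as_{t-1}+\langle u,x_t\rangle)$ with $0<a<1$ is a contraction for every real $u$. Its threshold is nevertheless finite:
$$
B_*=\arccos\sqrt a-\sqrt{a(1-a)}. \tag{5}
$$

## 3. From Gated Graph NNs to Kernels

**Notations.** Each node $v$ of a graph carries a token $f_v$ and has neighbor set $N(v)$.

### 3.1. Gated Random Walk NNs

One coordinate of the gated random walk network of Lei et al. is
$$
c_0[v]=\langle w_0,f_v\rangle,\qquad
c_j[v]=\sum_{v'\in N(v)}\sigma\big(b+\langle u,[f_{v'},f_v]\rangle\big)\,c_{j-1}[v']\,\langle w_j,f_v\rangle .
$$
We again take $\|u\|\le B$ and $\|w_j\|\le1$. To remove the effect of graph size, we divide the output $\sum_vc_n[v]$ by the number of walks with $n$ edges.

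**Proposition 2.** *Let $0<\sqrt2B<\sqrt{b^2+\pi^2}$ and $n\ge1$. Over all undirected graphs with at least one edge,*
$$
\Lambda(\sqrt2B)^n\ \le\ \kappa\ \le\ C_{b,B}\,\sqrt n\;\Lambda(\sqrt2B)^n .
$$

The real output tends to zero with the walk length for every $B$. Its cost grows exponentially once $B>B_*(b)/\sqrt2$.

### 3.2. Unified View of Architectures

An *architecture with $m$ reference vectors* is a family $\mathcal F$ of continuous functions $F:\mathbb R^{m\times L_F}\to\mathbb R$. An input consists of a member $F$, which encodes the discrete structure, and a token matrix $X$. The output is $F(WX)$.

A sequence model has one $F$ for each length, and a graph model has one for each graph. Depth, gating and aggregation are unrestricted, and all weights other than $W$ are fixed. Let $\kappa(\mathcal F,B)$ be the cost over real $\|W\|\le B$, and put $M(\mathcal F,B)=\sup_{F\in\mathcal F}M(F,B)$.

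**Theorem 3.** *For every architecture and every $B>0$:*

*(i) $M(\mathcal F,B)\le\kappa(\mathcal F,B)$.*

*(ii) If all inputs have at most $L$ tokens, then for $0<r<1$,*
$$
\kappa(\mathcal F,rB)\ \le\ \frac{(2m^3)!}{(1-r)^{2m^3+1}}\;L^{2m^2}\,M(\mathcal F,B).
$$

*(iii) If in addition every $F$ is a polynomial of degree at most $K$, then*
$$
\kappa(\mathcal F,B)\ \le\ (K+1)^{2m^3+1}L^{2m^2}\,M(\mathcal F,B).
$$

The upper bounds are the main technical step. Our features are Fourier components of the network, evaluated at random complex Gaussian weights. A direct estimate of their norm depends on the dimension of the span of the tokens. This loses a factor exponential in $L$ when the degree is proportional to $L$.

We instead enclose the $L$ projected tokens in an ellipsoid. Helly's theorem shows that $O(m^2)$ of the tokens determine the size of the best ellipsoid. A union bound over these small subsets loses only a power of $L$.

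## 4. Dependence on the Input Size

Theorem 2 has no factor depending on the length. One might hope that the same is true of Theorem 3. It is not, even with one reference vector and a smaller radius.

**Proposition 3.** *For every $\eta>0$ there is an $r<1$ such that, for infinitely many $L$, some entire function $F$, real on $\mathbb R^{1\times L}$, satisfies*
$$
M(F,1)\le L^{\eta}\qquad\text{and}\qquad\kappa(\{F\},r)\ge\sqrt{L/2}.
$$

Take $\eta<1/2$ and divide each $F$ by $L^\eta$. The resulting architecture has bounded complex gain at radius $1$ and infinite cost at radius $r$. The exact threshold in Theorem 2 therefore relies on the recurrent structure.

## 5. Related Work

**Kernels and Neural Nets.** Shalev-Shwartz et al. (2011), Zhang et al. (2016) and Daniely et al. (2016) relate feed-forward networks to explicit kernel spaces. Agarwala et al. (2021) give product and chain rules for norm bounds based on absolute Taylor coefficients. At $b=0$, this method replaces the gate by $\frac12+\frac12\tan(B/2)$ and gives a length-independent bound only for $B<\pi/2$. Theorem 1 goes past this radius and shows that no kernel goes further than ours.

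**Sequence Networks.** Liang et al. (2019) derive gated cells from recurrent kernel machines. Fermanian et al. (2021) place the continuous-time limit of residual RNNs in the signature RKHS. For the basic sigmoid cell, their sufficient condition requires weights of norm $O(1/d)$, and they leave its verification for gated cells open. Gonon et al. (2022) build a universal kernel from Volterra series, using a tensor-valued recursion related to (3). These works give constructions and sufficient conditions. We know of no earlier matching condition over all kernels.

**Lower Bounds for Kernels.** Our cost is the $\gamma_2$ norm, which underlies margin complexity (Linial et al., 2007; Kamath et al., 2020). For one token and one reference vector, its description by Taylor coefficients is a classical consequence of Schoenberg (1942). Daniely et al. (2014) use symmetrization to prove lower bounds for all kernels on halfspaces. Theorem 3 treats many tokens that share several reference vectors.

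**Techniques.** The passage from real to complex weights follows the idea of holomorphic extension for representations of the infinite orthogonal group (Olshanski, 1990). The operators in (3) are standard in multivariable operator theory (Arveson, 1998). Comparing Gaussian and boundary norms one representation at a time follows Faraut and Korányi (1990). The Helly argument is inspired by the contact points of John's ellipsoid (John, 1948). Proposition 3 adapts Fourier sampling (Bernstein and Vazirani, 1997), as used for gradient estimation by Jordan (2005).

## 6. Conclusion

We characterized when gated architectures keep a fixed kernel of bounded norm. For settling analytic recurrent networks, the boundary is the radius of complex stability.

The constants in Theorem 3 grow quickly with $m$, and we do not claim that its kernel is efficiently computable. For $m=1$, the best exponent of $L$ lies between $1/2$ and $2$. Theorem 2 does not decide the endpoint $B=B_*$ in general. Our lower bounds limit what a fixed kernel can explain, and do not imply that the networks themselves generalize poorly.

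## References

Agarwala, A., Das, A., Juba, B., Panigrahy, R., Sharan, V., Wang, X., and Zhang, Q. One network fits all? Modular versus monolithic task formulations in neural networks. *ICLR*, 2021.

Arveson, W. Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Math.*, 1998.

Bernstein, E. and Vazirani, U. Quantum complexity theory. *SIAM J. Comput.*, 1997.

Daniely, A., Linial, N., and Shalev-Shwartz, S. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NIPS*, 2016.

Faraut, J. and Korányi, A. Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.*, 1990.

Fermanian, A., Marion, P., Vert, J.-P., and Biau, G. Framing RNN as a kernel method: A neural ODE approach. *NeurIPS*, 2021.

Fulton, W. and Harris, J. *Representation Theory*. Springer, 1991.

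Gonon, L., Grigoryeva, L., and Ortega, J.-P. Reservoir kernels and Volterra series. arXiv:2212.14641, 2022.

Hanlon, P., Stanley, R., and Stembridge, J. Some combinatorial aspects of the spectra of normally distributed random matrices. *Contemp. Math.* 138, 1992.

James, A. T. Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.*, 1964.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

John, F. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

Jordan, S. P. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

Lei, T., Jin, W., Barzilay, R., and Jaakkola, T. Deriving neural architectures from sequence and graph kernels. *ICML*, 2017.

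Liang, K. J., Wang, G., Li, Y., Henao, R., and Carin, L. Kernel-based approaches for sequence modeling: Connections to neural methods. *NeurIPS*, 2019.

Linial, N., Mendelson, S., Schechtman, G., and Shraibman, A. Complexity measures of sign matrices. *Combinatorica*, 2007.

Olshanski, G. Unitary representations of infinite-dimensional pairs $(G,K)$ and the formalism of R. Howe. In *Representation of Lie Groups and Related Topics*, 1990.

Schoenberg, I. J. Positive definite functions on spheres. *Duke Math. J.*, 1942.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

von Neumann, J. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.*, 1951.

Zhang, Y., Lee, J. D., and Jordan, M. I. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

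---

# Supplementary Material

The proofs follow the order of the statements. Appendices B–E use Theorem 3 and its lemmas. These are proved in Appendix F, which uses no other appendix.

## A. Examples of Recurrent Variants

**Deep Gated String Kernel NNs.** Let the tokens enter through a linear projection, and let the activation be analytic and vanish at zero. We allow gates that read the previous hidden state, additive or multiplicative cells, normalized aggregation, and highway connections.

With zero input, all cell and hidden states stay at zero. Every gate multiplies a quantity that vanishes there, so derivatives of the gates do not appear in the Jacobian. Order the variables by layer, and within a layer as $c_1,\dots,c_n,h$. The Jacobian is then triangular. Its diagonal entries are $\sigma(b_i)\in(0,1)$ for cell states, where $b_i$ is the gate bias, and $0$ for hidden states. Hence the network settles.

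**The tanh Cell.** The function $\arctan y-ay$ on $[0,\infty)$ is maximal at $y_*=\sqrt{(1-a)/a}$. Its maximum $B_0$ is the right side of (5).

Comparing Taylor coefficients gives $|\tanh\zeta|\le\tan|\zeta|$ for $|\zeta|<\pi/2$. So $|s|\le y_*$ and $|z|\le B_0$ imply $|\tanh(as+z)|\le\tan(ay_*+B_0)=y_*$. Thus $B_*\ge B_0$.

Now take the constant projected input $i\eta$ with $\eta>B_0$. Then $s_t=iy_t$, where $y_t=\tan(ay_{t-1}+\eta)$. The sequence increases while the argument is below $\pi/2$, and there is no fixed point in that range. So the argument first reaches or exceeds $\pi/2$ at some finite time $t$. By continuity and monotonicity in the input, $y_t$ becomes unbounded as the input moves from $0$ toward $i\eta$. The complex gain is therefore infinite at every radius above $\eta$. This proves (5).

## B. Proof of Theorem 1

**Upper bound.** Von Neumann's inequality (1951) states that $\|g(T)\|\le\max_{|z|\le1}|g(z)|$ for a Hilbert space contraction $T$ and a function $g$ holomorphic near the closed unit disc. Since $\|T_x\|\le1$, it gives
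$$\|\sigma(b+RT_x)\|\le\Lambda(R).$$

For $\|v\|<1$, put $e(v)=\bigoplus_kv^{\otimes k}$. Then $\|e(v)\|^2=1/(1-\|v\|^2)$ and $T_x^*e(v)=\langle v,x\rangle e(v)$. Consequently
$$
\sigma(b+RT_x)^*\,e(u/R)=\sigma(b+\langle u,x\rangle)\,e(u/R).
$$
Induction in (2) and (3) now gives
$$
c_j[t]=\big\langle e(u/R)\otimes w_1\otimes\dots\otimes w_j,\ \phi_j[t]\big\rangle .
$$
We also have $\|\phi_j[t]\|\le\Lambda(R)\|\phi_j[t-1]\|+\|\phi_{j-1}[t-1]\|$. The scalar recursion $a_j[t]=\lambda a_j[t-1]+a_{j-1}[t-1]$, with the initial values of (2), has solution
$$
a_n[L]=\sum_{\ell=n}^L\binom{\ell-1}{n-1}\lambda^{\ell-n}. \tag{6}
$$
Taking $\lambda=\Lambda(R)$ proves the upper bound.

**Lower bound.** Take $w_1=\dots=w_n=v$ and $u=Bv$, and repeat one token $x$. By (6), the outputs at lengths $L$ and $L-1$ differ by $g_L(\langle v,x\rangle)$, where
$$
g_L(s)=\binom{L-1}{n-1}s^n\,\sigma(b+Bs)^{L-n}. \tag{7}
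$$
This difference has cost at most $2\kappa_L(B)$. For one token and one reference vector, $\Omega_1$ is the unit disc. Theorem 3(i) and the maximum principle give
$$
2\kappa_L(B)\ge\sup_{|s|<1}|g_L(s)|=\binom{L-1}{n-1}\Lambda(B)^{L-n}.
$$

**The threshold.** We have $|1+e^{-x-iy}|^2=1+2e^{-x}\cos y+e^{-2x}$. So $|\sigma(x+iy)|=1$ exactly when $\cos y<0$ and $x=-\log(-2\cos y)$. By symmetry and periodicity, the distance from $b$ to this set is $B_*(b)$. Since $\Lambda(0)<1$ and $\Lambda$ is continuous and strictly increasing while finite, $\Lambda(B)<1$ exactly when $B<B_*(b)$.

If $B<B_*(b)$, choose $B<R<B_*(b)$. The features (3) then have norm at most $(1-\Lambda(R))^{-n}$ at every length, so $\kappa_\infty(B)<\infty$.

By monotonicity, it remains to treat $B=B_*(b)$. For $n\ge2$, the lower bound already diverges. For $n=1$, apply Theorem 3(i) to the matrix $W$ with rows $u/B$ and $w_1$. Choose $|s_0|=1$ with $|\sigma(b+Bs_0)|=1$. By continuity we may evaluate at the boundary point given by
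$$
W=\operatorname{diag}(s_0,1),\qquad x_t=\big(\sqrt{1-1/L},\ \epsilon_t/\sqrt L\big),\qquad\epsilon_t=\pm1 .
$$
The gate takes a constant value $\lambda$ with $|\lambda|\ge1-O(1/L)$. The output is $L^{-1/2}\sum_t\epsilon_t\lambda^{L-t}$. Aligning the signs with either the real or the imaginary parts makes its modulus at least $\frac12L^{-1/2}\sum_{j<L}|\lambda|^j$. This is at least a constant times $\sqrt L$, so $\kappa_\infty(B)=\infty$. ∎

## C. Proof of Proposition 1

**Part (i).** The function $g_L$ in (7) is bounded by $e^{O(L)}$ on a fixed disc of radius greater than one. Choose $K=O(L)$ so that its Taylor coefficients beyond degree $K$ have absolute sum at most $1$. Let $p$ be its truncation at degree $K$. Each $\langle v,x\rangle^k$ has cost at most $1$, so $g_L-p$ has cost at most $1$.

Let $d\ge2K$, and restrict $v$ and $x$ to $\{\pm1\}^d/\sqrt d$. Write $p=\sum_{j\le K}a_jQ_j$ in the normalized Krawtchouk basis. Here $Q_j(\langle v,x\rangle)$ is the average of the degree-$j$ Walsh characters at the sign vector $d\,v\odot x$. The Walsh basis diagonalizes the matrix $p(\langle v,x\rangle)$, and its trace norm divided by $2^d$ is $\sum_j|a_j|$. So the cost of $p$ is at least $\sum_j|a_j|$.

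The polynomials satisfy $Q_0=1$ and
$$(d-j)Q_{j+1}(s)=d\,s\,Q_j(s)-jQ_{j-1}(s).$$
For complex $|s|\le1$ and $j\le K$, induction gives
$$
|Q_j(s)|\le\prod_{i<K}\frac{d+i}{d-i}\le e^{2K^2/d}.
$$
Since $\max_{|s|\le1}|p(s)|\ge\Lambda(B)^{L-n}-1$, the cost of $g_L$ in dimension $d$ is at least
$$e^{-2K^2/d}\big(\Lambda(B)^{L-n}-1\big)-1.$$
The network has at least half this cost. Taking $d$ to be a large constant multiple of $L$ proves (i).

**Part (ii).** Real gates are at most $\sigma(b+B)<1$. Discarding all but the last $\ell$ tokens therefore changes the output by at most
$$\sum_{j>\ell}\binom{j-1}{n-1}\sigma(b+B)^{j-n}.$$
This is below $\varepsilon$ for some $\ell=O(\log(1/\varepsilon))$. Theorem 1 then gives cost $\varepsilon^{-O(1)}$.

Conversely, suppose that in every dimension there is an $\varepsilon$-approximation of cost below $\gamma$, where $\gamma\ge2$. Then each $g_L$ has a $2\varepsilon$-approximation of cost below $2\gamma$. Lemma 1 gives a holomorphic $H$ on the unit disc with $|H|\le2\gamma$ and with $|H-g_L|\le2\varepsilon$ on $(-1,1)$.

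Fix $s_0$ in the open upper half-disc with $|\sigma(b+Bs_0)|>1$. Choose $L=O(\log\gamma)$ so that $|g_L(s_0)|\ge2\gamma+1$. Then $|g_L-H|\le\gamma^{C}$ on the disc, for a constant $C$. Let $\omega>0$ be the harmonic measure of the diameter, seen from $s_0$ in the half-disc. Subharmonicity of $\log|g_L-H|$ gives
$$
1\le|g_L(s_0)-H(s_0)|\le(2\varepsilon)^{\omega}\gamma^{C(1-\omega)}.
$$
Hence $\gamma\ge\varepsilon^{-c}$ for a constant $c>0$ and all small $\varepsilon$. ∎

## D. Proof of Theorem 2

Part (ii) follows from Theorem 3(i), applied to each $\theta$ and $L$. For part (i), we first show that the network forgets exponentially fast on small complex inputs. Interpolation carries this to every radius below $B_*$, where it absorbs the polynomial loss in Lemma 3.

Rescale so that $\Theta=[-1,1]^q$. With $F_{0,\theta}=0$, define
$$
\Delta_\ell(\theta,z_1,\dots,z_\ell)=F_{\ell,\theta}(z_1,\dots,z_\ell)-F_{\ell-1,\theta}(z_2,\dots,z_\ell).
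$$
Then $F_{L,\theta}$ is the sum over $\ell\le L$ of $\Delta_\ell$ applied to the last $\ell$ projected tokens.

**Step 1: small inputs.** Extend $\Phi$ and $o$ holomorphically to neighborhoods of their real domains. Fix $\theta_0\in\Theta$ with limiting state $s_*$. Choose a norm in which the Jacobian at $s_*$ has norm strictly below some $\beta<1$.

There are a closed complex ball $\mathcal N$ around $s_*$ and a $\delta>0$ with the following property. For complex $\theta,z$ within $\delta$ of $\theta_0,0$, the map $\Phi(\theta,\cdot,z)$ is a $\beta$-contraction of $\mathcal N$ into itself, and $o(\theta,\cdot)$ is uniformly bounded and Lipschitz on $\mathcal N$.

The zero-input trajectory enters the interior of $\mathcal N$ at some time $t_0$. After shrinking $\delta$, every trajectory with such $\theta$ and such inputs is well defined, is uniformly bounded, and lies in $\mathcal N$ from time $t_0$ on. The two runs that define $\Delta_\ell$ are both in $\mathcal N$ after reading $z_{t_0+1}$, and then read the same inputs. Hence
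$$
|\Delta_\ell|\le C\beta^\ell. \tag{8}
$$

By compactness, there are common constants $C,\delta$ and $\beta<1$ such that $\Delta_\ell$ is holomorphic and satisfies (8) for $\theta$ in a complex neighborhood of $\Theta$ and all $\|z_t\|<\delta$. These inputs include $\Omega_\delta$. Summing (8) shows that $B_*\ge\delta>0$.

**Step 2: two coefficient bounds.** Let $B<R<B_*$, and let $M$ bound the complex gains at radius $R$. Expand in products of Chebyshev polynomials in $\theta$ and in homogeneous polynomials in $Z$:
$$
\Delta_\ell(\theta,Z)=\sum_{k\ge0}\ \sum_{\alpha\in\mathbb N^q}\mathsf T_\alpha(\theta)\,P_{\ell,\alpha,k}(Z),\qquad\deg P_{\ell,\alpha,k}=k. \tag{9}
$$
This expansion is valid for $\theta\in\Theta$ and $Z\in\Omega_R$. Write $\|P\|=\sup_{\Omega_1}|P|$.

For real $\theta$, we have $|\Delta_\ell|\le2M$ on $\Omega_R$. Cauchy's estimate and the integral formula for Chebyshev coefficients give
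$$
\|P_{\ell,\alpha,k}\|\le2^{q+1}MR^{-k}.
$$
The neighborhood in Step 1 contains a product of Bernstein ellipses with some parameter $\varrho>1$. A holomorphic function bounded by $A$ on this product has Chebyshev coefficients at most $2^qA\varrho^{-|\alpha|}$. So (8) gives
$$
\|P_{\ell,\alpha,k}\|\le2^qC\beta^\ell\varrho^{-|\alpha|}\delta^{-k}.
$$

**Step 3: interpolation.** Choose $\eta\in(0,1)$ so small that $R'=R^{1-\eta}\delta^\eta>B$. The weighted geometric mean of the two bounds is
$$
\|P_{\ell,\alpha,k}\|\le C'\beta^{\eta\ell}\varrho^{-\eta|\alpha|}(R')^{-k}.
$$
Apply each term of (9) to the last $\ell$ tokens, and set it to zero on shorter sequences. Since $|\mathsf T_\alpha|\le1$ on $\Theta$, Lemma 3 and subadditivity give
$$
\kappa_\infty(B)\le C'\sum_{\ell,\alpha,k}\ell^{2m^2}\beta^{\eta\ell}\,\varrho^{-\eta|\alpha|}\,(k+1)^{2m^3}(B/R')^k<\infty .\qquad∎
$$

## E. Proof of Proposition 2

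Choose $R>\sqrt2B$ with $\Lambda(R)<\infty$. For a walk $v_0,\dots,v_n$, let $y_j=[f_{v_{j-1}},f_{v_j}]/\sqrt2$. Give the walk the feature
$$
\big(\sigma(b+RT_{y_n})\cdots\sigma(b+RT_{y_1})\,1\big)\otimes f_{v_0}\otimes\dots\otimes f_{v_n},
$$
and average over all walks. As in Appendix B, the average has norm at most $\Lambda(R)^n$. Its inner product with $e(\sqrt2u/R)\otimes w_0\otimes\dots\otimes w_n$ is the output. Thus
$$\kappa\le(1-2B^2/R^2)^{-1/2}\Lambda(R)^n.$$
Take $R=\sqrt2B+c/n$ for a small constant $c>0$. Since $\Lambda$ is locally Lipschitz, the upper bound follows.

For the lower bound, give every node the same token $x$. Set $w_j=w$ and $u=B[w,w]/\sqrt2$. The output is $s^{n+1}\sigma(b+\sqrt2Bs)^n$ with $s=\langle w,x\rangle$. Theorem 3(i) completes the proof. ∎

## F. Proof of Theorem 3

By rescaling, we take $B=1$ and write $\Omega=\Omega_1$. This set is bounded and is preserved by left multiplication by complex contractions.

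It is also open. Given $Z=WX\in\Omega$, choose $\|W\|<\tau<1$ and put $\eta=\sqrt{1-\tau^2}$. Then
$$
Z+E=\begin{bmatrix}W/\tau&E/\eta\end{bmatrix}\begin{bmatrix}\tau X\\ \eta I_L\end{bmatrix}
$$
lies in $\Omega$ for all small $E$.

### F.1. The Lower Bound

**Lemma 1.** *Let $F$ be continuous and $\varepsilon\ge0$. Suppose that in every dimension there are feature maps with $\|\psi\|\le\gamma$, $\|\phi\|\le1$ and*
$$|F(WX)-\langle\psi(W),\phi(X)\rangle|\le\varepsilon$$
*for all real $\|W\|\le1$ and all token matrices $X$. Then for each token matrix $X_0\in\mathbb R^{q\times L}$ there is a holomorphic $H$ on $\{S\in\mathbb C^{m\times q}:\|S\|<1\}$ such that $|H|\le\gamma$, and $|H(S)-F(SX_0)|\le\varepsilon$ for real $S$.*

*Proof.* We may take the Hilbert spaces to be real. Fix a real $S$ with $\|S\|<1$. Let $Y\in\mathbb R^{d\times q}$ and $A'\in\mathbb R^{m\times d}$ be independent standard Gaussian matrices, and put
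$$
A=SY^\top+(I-SS^\top)^{1/2}A' .
$$
Then $A$ is also standard Gaussian, and its cross-covariance with $Y^\top$ is $S\otimes I_d$.

Let $\hat A$ be the first rational contraction, in a fixed enumeration, within $1/d$ of $A/\max(\sqrt d,\|A\|)$. Define $\hat Y$ in the same way. The rounding serves only to make $\psi(\hat A)$ and $\phi(\hat YX_0)$ measurable.

By the law of large numbers, $\hat A\hat Y\to S$ in probability as $d\to\infty$. Therefore
$$
H_d(S):=\mathbb E\,\langle\psi(\hat A),\phi(\hat YX_0)\rangle
\qquad\text{satisfies}\qquad
\limsup_{d\to\infty}|H_d(S)-F(SX_0)|\le\varepsilon .
$$

Let $a_k$ and $b_k$ be the normalized degree-$k$ Hermite coefficient tensors of $A\mapsto\psi(\hat A)$ and $Y^\top\mapsto\phi(\hat YX_0)$. They do not depend on $S$, and they satisfy $\sum\|a_k\|^2\le\gamma^2$ and $\sum\|b_k\|^2\le1$. Mehler's formula for correlated Gaussians (Janson, 1997, Chapter 4) reads
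$$
H_d(S)=\sum_{k\ge0}\big\langle a_k,(S\otimes I_d)^{\otimes k}b_k\big\rangle .
$$
The $k$-th term is a polynomial in $S$. For complex $S$, its modulus is at most $\|a_k\|\|b_k\|\|S\|^k$. So $H_d$ extends holomorphically to the complex ball, with $|H_d|\le\gamma$. By Montel's theorem a subsequence converges, and its limit is the required $H$. ∎

**Proof of (i).** Let $\gamma>\kappa(\mathcal F,1)$ and $F\in\mathcal F$. Apply Lemma 1 with $\varepsilon=0$. The choice $X_0=I_L$ shows that $F$ has a homogeneous expansion $\sum_kP_k$ near zero.

For any other $X_0$, the function $H(S)$ agrees with $\sum_kP_k(SX_0)$ for small real $S$. So this series is the homogeneous expansion of $H$. It converges to $H$ on the whole ball, and each term is bounded by $\gamma$.

It follows that $|P_k|\le\gamma$ on $\Omega$. Hence $\sum_kP_k$ converges uniformly on $\Omega_r$ for each $r<1$, and its sum is holomorphic on $\Omega$ and bounded by $\gamma$. For real $Z\in\Omega$, take $X_0=Z/r$ and $S=rI$ with $r$ close to $1$. This shows that the sum equals $F(Z)$. Thus $M(F,1)\le\gamma$. ∎

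### F.2. The Upper Bounds

**Standard facts.** For each partition $\mu$ of $k$ with at most $m$ parts, let $\rho_\mu$ be the irreducible polynomial representation of the $m\times m$ complex matrices with highest weight $\mu$. Let $d_\mu$ be its dimension, and choose a basis in which $\rho_\mu(S^*)=\rho_\mu(S)^*$. We use three facts. For the first two see Fulton and Harris (1991), and for the third see James (1964) or Hanlon et al. (1992).

- **(R1)** The entries of the matrices $\sqrt{d_\mu}\,\rho_\mu$ form a basis of the homogeneous polynomials of degree $k$ on $\mathbb C^{m\times m}$. This basis is orthonormal for Haar measure on the unitary group $U(m)$. In particular, $\sum_\mu d_\mu^2\le(k+1)^{m^2-1}$.
- **(R2)** If $Q\succ0$ has eigenvalues $q_1\le\dots\le q_m$, the least eigenvalue of $\rho_\mu(Q)$ is $\prod_iq_i^{\mu_i}$.
- **(R3)** If $G$ is an $m\times a$ standard complex Gaussian matrix with $a\ge m$, then
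$$
\mathbb E\,\rho_\mu(GG^*)=[a]_\mu I,\qquad[a]_\mu=\prod_{i=1}^m\prod_{j=1}^{\mu_i}(a-i+j).
$$

**Fourier components.** Let $P$ be a homogeneous polynomial of degree $k$ on $\mathbb C^{m\times L}$ with $|P|\le M$ on $\Omega$. Define matrix-valued polynomials
$$
P_\mu(Z)=\int_{U(m)}P(UZ)\,\rho_\mu(U)^*\,dU .
$$
Fourier inversion and Parseval's identity, from (R1), give
$$
P(Z)=\sum_\mu d_\mu\operatorname{tr}P_\mu(Z),\qquad\qquad\|P_\mu(Z)\|_F^2\le M^2/d_\mu\quad\text{for }Z\in\overline\Omega. \tag{10}
$$
Invariance of Haar measure gives
$$
P_\mu(SZ)=\rho_\mu(S)P_\mu(Z) \tag{11}
$$
for unitary $S$. Both sides are holomorphic polynomials in $S$, so (11) holds for every complex $S$.

Put $N=m(2m+1)+1$. The next lemma bounds $P_\mu(Z)$ by examining only $N$ columns at a time.

**Lemma 2.** *Let $Z\in\mathbb C^{m\times L}$. For each set $I$ of $\min(N,L)$ columns, suppose that $Z_I=V_IX_I$, where $V_I$ is complex and $X_I$ is a token matrix. Then*
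$$
\|P_\mu(Z)\|_F^2\le\frac{M^2}{d_\mu}\,\max_I\|\rho_\mu(V_IV_I^*)\| .
$$

*Proof.* Fix $\tau$ larger than the maximum. Let $J=[I_m,\ iI_m]$, and write the columns of $Z$ as $z_t=J\zeta_t$ with $\zeta_t\in\mathbb R^{2m}$. We work in the space of real symmetric $2m\times2m$ matrices, which has dimension $N-1$. Define
$$
\mathcal A_t=\Big\{A:\ \zeta_t^\top A\zeta_t\le1,\ \text{and }J^*QJ\preceq A\text{ for some Hermitian }Q\succ0\text{ with }\rho_\mu(Q)\succ\tau^{-1}I\Big\}.
$$

*These sets are convex.* The product $q_1\cdots q_j$ of the $j$ smallest eigenvalues of $Q$ is the minimum of $\det(E^*QE)$ over isometries $E:\mathbb C^j\to\mathbb C^m$. Its logarithm is therefore concave in $Q$. By (R2), with $\mu_{m+1}=0$,
$$
\log\lambda_{\min}(\rho_\mu(Q))=\sum_{j=1}^m(\mu_j-\mu_{j+1})\log(q_1\cdots q_j)
$$
is concave too. So the admissible pairs $(A,Q)$ form a convex set, and $\mathcal A_t$ is its projection.

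*For each $I$, the sets with $t\in I$ have a common point.* Write $V_I=J\tilde V$ with $\tilde V$ real. For $\varepsilon>0$, put
$$
\Sigma=\tilde V\tilde V^\top+\varepsilon I_{2m},\qquad A=\Sigma^{-1},\qquad Q=(J\Sigma J^*)^{-1}=(V_IV_I^*+2\varepsilon I_m)^{-1}.
$$
For $t\in I$, the vector $\zeta_t$ is the image of a token under $\tilde V$. Hence $\zeta_t\zeta_t^\top\preceq\Sigma$, and so $\zeta_t^\top A\zeta_t\le1$. The matrix $\Sigma^{1/2}J^*QJ\Sigma^{1/2}$ is an orthogonal projection, so $J^*QJ\preceq A$. Finally, $\|\rho_\mu(Q^{-1})\|<\tau$ for small $\varepsilon$.

*All the sets have a common point.* Helly's theorem states that finitely many convex sets in $\mathbb R^{N-1}$ intersect if every subfamily of at most $N$ does. Let $A$ be a common point, with witness $Q$. Since $J$ is injective on real vectors, $A\succ0$. The columns of $Z'=Q^{1/2}Z$ are
$$
z_t'=\big(Q^{1/2}JA^{-1/2}\big)\big(A^{1/2}\zeta_t\big).
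$$
The first factor is a complex contraction and the second is a real token. Thus $Z'\in\overline\Omega$. By (10) and (11),
$$
\|P_\mu(Z)\|_F^2\le\|\rho_\mu(Q^{-1/2})\|^2\,\|P_\mu(Z')\|_F^2\le\tau M^2/d_\mu .
$$
Let $\tau$ decrease to the maximum. ∎

**Lemma 3.** *Let $\mathcal P$ be a family of homogeneous polynomials of degree $k$, each on at most $L$ tokens and bounded by $M$ on $\Omega$. Then*
$$\kappa(\mathcal P,1)\le L^{2m^2}(k+1)^{2m^3}M.$$

*Proof.* Replace $W$ by $[W,\ (I-WW^\top)^{1/2},\ 0]$ and pad the tokens with zeros. We may then assume that $WW^\top=I$ and $d\ge N$.

Let $\Gamma$ be an $m\times d$ standard complex Gaussian matrix. In the Hilbert space of random $d_\mu\times d_\mu$ matrices with inner product $\mathbb E\operatorname{tr}(\psi^*\phi)$, define
$$
\phi_\mu(P,X)=P_\mu(\Gamma X),\qquad\psi_\mu(W)=\frac{d_\mu}{[m]_\mu}\,\rho_\mu(\Gamma W^\top).
$$
The map $\psi_\mu$ depends on neither $P$ nor $X$.

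*These features reproduce $P$.* The matrix $G=\Gamma W^\top$ is an $m\times m$ standard complex Gaussian. The remainder $\Gamma-GW$ is independent of $G$, and its law is invariant under multiplication by a complex phase. Since $P_\mu$ is a holomorphic polynomial, averaging over this phase removes the remainder:
$$
\mathbb E[P_\mu(\Gamma X)\mid G]=P_\mu(GWX)=\rho_\mu(G)P_\mu(WX).
$$
By (R3), applied to $G^*$, we get $\langle\psi_\mu,\phi_\mu\rangle=d_\mu\operatorname{tr}P_\mu(WX)$. By (10), the sum over $\mu$ is $P(WX)$.

*Their norms are bounded.* By (R3), $\|\psi_\mu\|^2=d_\mu^3/[m]_\mu$.

For each column set $I$ as in Lemma 2, choose a real isometry $E_I:\mathbb R^N\to\mathbb R^d$ whose range contains the tokens indexed by $I$. Then
$$(\Gamma X)_I=(\Gamma E_I)(E_I^\top X_I),$$
and $\Gamma E_I$ is an $m\times N$ standard complex Gaussian. There are at most $L^N$ sets $I$. In Lemma 2, bound the maximum by a sum and each operator norm by a trace. By (R3),
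$$
\|\phi_\mu\|^2\le\frac{M^2}{d_\mu}\sum_I\mathbb E\operatorname{tr}\rho_\mu(\Gamma E_IE_I^\top\Gamma^*)\le M^2L^N[N]_\mu .
$$

For $a\ge m$, we have
$$
\frac{[a+1]_\mu}{[a]_\mu}=\prod_{i=1}^m\frac{a-i+1+\mu_i}{a-i+1}\le(k+1)^m .
$$
The total cost is therefore at most
$$
ML^{N/2}\sum_\mu d_\mu^{3/2}\Big(\frac{[N]_\mu}{[m]_\mu}\Big)^{1/2}\le ML^{N/2}(k+1)^{m^2-1+m(N-m)/2}.
$$
Finally, $N/2\le2m^2$ and $m^2-1+m(N-m)/2=m^3+m^2+m/2-1\le2m^3$. ∎

**Proof of (ii) and (iii).** Suppose that $M=M(\mathcal F,1)$ is finite, and expand each $F$ as $\sum_kP_k$ on $\Omega$. Cauchy's estimate gives $|P_k|\le M$ there. Lemma 3, homogeneity and subadditivity yield
$$
\kappa(\mathcal F,r)\le ML^{2m^2}\sum_{k\ge0}(k+1)^{2m^3}r^k .
$$
Since $(k+1)^p\le p!\binom{k+p}{p}$, we have $\sum_k(k+1)^pr^k\le p!\,(1-r)^{-p-1}$. This proves (ii). For (iii), the sum stops at $k=K$ and we may take $r=1$. ∎

## G. Proof of Proposition 3

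Let $d$ be even and $L=2^{d+1}$. Name the arguments of $F$ as $z_a$ for $a\in\{0,1\}^d$ and $y_s$ for $s\in\{\pm1\}^d$. For $0<r<1$, put
$$T=\frac{\pi d}{2r},\qquad K=\frac{2Tr}{\sqrt{1-r^2}}.$$
Let $\chi(s)=\prod_{j\le d/2}\max(s_{2j-1},s_{2j})$. All its Walsh coefficients have modulus $2^{-d/2}$. Define
$$
\alpha_s^\pm(z)=2^{-d}\sum_a\exp\Big(\pm i\big(Tz_a-\tfrac\pi2\langle s,a\rangle\big)\Big),\qquad
F(z,y)=\sum_s\chi(s)\,\alpha_s^+(z)\,\alpha_s^-(z)\,e^{K(y_s-r)} .
$$
This function is entire, and it is real on real arguments.

**Complex gain.** The vectors $2^{-d/2}\big(e^{i\pi\langle s,a\rangle/2}\big)_a$, indexed by $s$, form an orthonormal basis. By Parseval's identity,
$$\sum_s|\alpha_s^\pm(z)|^2\le\exp\big(2T\max_a|\operatorname{Im}z_a|\big).$$
Take a complex reference vector $w'+iw''$ with $\|w'\|^2+\|w''\|^2\le1$. On real tokens, $|\operatorname{Im}z_a|\le\|w''\|$ and $\operatorname{Re}y_s\le\|w'\|$. The Cauchy–Schwarz inequality gives
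$$
|F|\le\exp\big(2T\|w''\|+K\|w'\|-Kr\big)\le\exp\big(\sqrt{4T^2+K^2}-Kr\big)=\exp\Big(\frac{\pi d\sqrt{1-r^2}}{r}\Big).
$$
This is at most $L^\eta$ for every $d$ once $r$ is close enough to $1$.

**Cost.** For $p,h\in\{\pm1\}^d$, take the reference vector $rp/\sqrt d$. Take the input whose tokens are $(h\odot a)/\sqrt d$ in position $a$ and $(h\odot s)/\sqrt d$ in position $s$.

Then $Tz_a=\frac\pi2\langle p\odot h,a\rangle$. By orthogonality, $\alpha_s^\pm$ equals $1$ for $s=p\odot h$ and $0$ otherwise. Also $y_{p\odot h}=r$. The output is therefore $\chi(p\odot h)$.

Every singular value of this $2^d\times2^d$ matrix equals $2^{d/2}$. By the trace norm bound, its cost is at least $2^{d/2}=\sqrt{L/2}$. ∎
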